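\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{algorithm,algorithmic}

\newcommand{\g}[1]{\boldsymbol{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\I}[1]{\mathbf{1}_{#1}}
\newcommand{\Q}{\mathcal{Q}}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{\bf Local optimization for low-dimensional bounded-error estimation: a sharp threshold between dimensions three and four}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The paper determines when a local search can replace global optimization in the bounded-error approach to switching linear regression, which extracts the modes one at a time by minimizing a saturated loss. For Gaussian regressors and a small error threshold, the answer is governed by the dimension $d$ and the number of modes $n$. If $d\leq 3$ or $n\leq 4$, then for almost every system the expected cost has no local minimum away from the true parameters. Moreover, for $d\geq2$ and small noise, one run per mode of the classify-and-refit heuristic recovers all the modes from almost every initial point. This requires a number of data linear in $d$, and one redundant regressor when $d<n$. If $d\geq4$ and $n\geq5$, an open set of systems has spurious local minima, and in high dimension a random initialization on a random system is trapped with probability exponentially close to one. The threshold arises because the cost approaches a Coulomb potential with charges at the true parameters. We also show that no smooth, rapidly decaying regressor density moves it beyond dimension three.
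\end{abstract}

\section{Introduction}

The paper studies the bounded-error approach to hybrid system identification \cite{Bemporad05,Bako11,Lauer18}. This approach fits one linear model with a loss that saturates at a threshold $\epsilon$, deletes the points that the model explains, and starts again on the others. Each stage is a nonconvex problem. Lauer \cite{Lauer18} solves it globally by branch-and-bound, which is affordable in low dimension, and uses a simple descent heuristic to supply upper bounds. We ask whether low dimension also affects the {\em need} for global optimization: on data from a switching system, for which dimensions and numbers of modes is the heuristic enough by itself?

Existing guarantees for local methods concern very few modes or good initializations. The landscape of bounded losses is analyzed for a single mode in \cite{Mei18}, and the EM algorithm converges from a random start for two symmetric modes \cite{Kwon19}. The closest work is that of Shen and Sanghavi \cite{Shen19}, who study the trimmed version of the same heuristic for any number of modes. They prove convergence from a neighborhood of a mode, and reach such a neighborhood by trying a net of initial points whose size is exponential in the number of modes. Algorithms based on moments learn the same model without any initialization \cite{Li18,Chen20}, recently in polynomial time \cite{Cao26}. These are different procedures, and their analysis does not describe the local minima of saturated losses.

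\paragraph*{Contribution}
For Gaussian regressors in dimension $d$ and $n$ modes, we show that the behavior for small $\epsilon$ changes exactly when $\min\{d,n-1\}$ goes from $3$ to $4$.
\begin{itemize}
\item Below the threshold, almost no system has a spurious local minimum. Above it, an open set of systems has one. This holds for all mode probabilities and for the three losses of \cite{Lauer18} (Theorem~\ref{thm:threshold}).
\item No smooth, rapidly decaying regressor density excludes spurious minima in dimension four or more (Theorem~\ref{thm:universal}).
\item Below the threshold, and for small noise, the whole iterative procedure recovers every mode with one local search per mode. It uses a single finite data set and almost any initial point (Theorem~\ref{thm:success}). This covers up to four modes in any dimension $d\geq2$, and any number of modes in dimensions two and three, with one redundant regressor if $d<n$.
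\item With five or more random modes, even exponentially many restarts (in $d$) fail (Theorem~\ref{thm:failure}), whereas global optimization succeeds (Proposition~\ref{prop:global}).
\end{itemize}

The starting point is that the fraction of a mode fitted by a wrong model is inversely proportional to the parametric error. Related identities underlie the moment methods of \cite{Chen20,Cao26}, and a logarithmic potential is used for local refinement in \cite{Li18}. The absence of stable equilibria for harmonic potentials is Earnshaw's theorem, which was applied to neural network landscapes in \cite{Panigrahy18}. We also borrow the generic nondegeneracy of equilibria of point charges from \cite{Morse69} and the use of stable manifolds to avoid saddle points from \cite{Lee16}.

\paragraph*{Paper organization}
Section~\ref{sec:general} sets up the problem and its relation to the Coulomb potential. Section~\ref{sec:landscape} deals with the local minima of the expected cost and Sect.~\ref{sec:iterative} with the iterative procedure on finite data. Section~\ref{sec:conclusion} lists what remains open.

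\paragraph*{Notation}
Bold symbols denote vectors and matrices, $\|\cdot\|$ is the Euclidean or operator norm, and $\adj$ is the adjugate. The standard Gaussian density and distribution function are $\varphi$ and $\Phi$, and $\I{B}$ is the indicator of an event $B$. The letters $c$ and $C$ stand for positive constants that may change from line to line. ``Almost every'' refers to the Lebesgue measure.

\section{General approach}
\label{sec:general}

Consider distinct parameter vectors $\g\theta_j\in\R^d$, $j\in\Q=\{1,\dots,n\}$, and $N$ independent copies $(\g x_i,y_i)$ of the pair generated by
\begin{equation}
 y=\g\theta_q^T\g x+\xi .
\end{equation}
The following assumption is in force everywhere, except that Sect.~\ref{sec:universal} allows other distributions of $\g x$.

\begin{assumption}\label{ass:model}
The variables $\g x\sim\mathcal N(\g 0,\g I)$, $\xi\sim\mathcal N(0,\sigma^2)$ and $q$ are independent, with $\sigma\geq0$ and $\P(q=j)=\pi_j>0$.
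\end{assumption}

Any nonsingular covariance of $\g x$ reduces to the identity by a linear change of variables, which commutes with the costs and the algorithm below.

The saturated losses of \cite{Lauer18} are $\ell_{0,\epsilon}(e)=\I{|e|>\epsilon}$ and $\ell_{p,\epsilon}(e)=\min\{|e|,\epsilon\}^p$ for $p\in\{1,2\}$, with $\epsilon>0$. Minimizing the expected cost amounts to maximizing the {\em gain}
\begin{equation}
 G_p(\g w)=1-\epsilon^{-p}\,\E\,\ell_{p,\epsilon}(y-\g w^T\g x).
\end{equation}
In particular, $G_0(\g w)$ is the fraction of the data fitted by $\g w$. Algorithm~\ref{alg:local} is the iterative procedure of \cite{Lauer18} for $p=2$, with each branch-and-bound search replaced by one run of the heuristic from that paper.

\begin{algorithm}
\caption{Bounded-error estimation by local search.\label{alg:local}}
\begin{algorithmic}
\REQUIRE Data $\{(\g x_i,y_i)\}_{i=1}^N$, a threshold $\epsilon>0$ and an initial point $\g w^0$.
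\STATE Set $I\leftarrow\{1,\dots,N\}$. Throughout, $I(\g w)=\{i\in I: |y_i-\g w^T\g x_i|\leq\epsilon\}$.
\REPEAT
\STATE Begin a new stage with $\g w\leftarrow\g w^0$.
\WHILE{$\g w$ does not minimize $\g v\mapsto\sum_{i\in I(\g w)}(y_i-\g v^T\g x_i)^2$}
\STATE Replace $\g w$ by a minimizer.
\ENDWHILE
\STATE Output $\g w$ and delete $I(\g w)$ from $I$.
\UNTIL{$I$ is empty or no point was deleted.}
\end{algorithmic}
\end{algorithm}

Every stage terminates. Indeed, for $S\subseteq I$, the function $J_S(\g v)=\sum_{i\in S}(y_i-\g v^T\g x_i)^2+\epsilon^2|I\setminus S|$ bounds the saturated cost on $I$ from above, with equality at $\g w$ when $S=I(\g w)$. Thus both the cost and $\min J_{I(\g w)}$ decrease strictly from one update to the next, and no set $I(\g w)$ is used for two updates.

Let $H$ be the affine hull of the $\g\theta_j$, let $H_0$ be the linear subspace parallel to it, and let $k\leq\min\{d,n-1\}$ be their dimension. We write $\Delta=\min_{j\neq l}\|\g\theta_j-\g\theta_l\|$ and
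\[
 \g h_j=\g\theta_j-\g w,\qquad r_j=\|\g h_j\|,\qquad \g u_j=\g h_j/r_j,\qquad s_j=\sqrt{r_j^2+\sigma^2}.
\]
For a nonempty set of modes $A\subseteq\Q$, the Coulomb potential and its derivatives are
\begin{equation}\label{eq:V}
 V_A(\g w)=\sum_{j\in A}\frac{\pi_j}{r_j},\qquad
 \nabla V_A=\sum_{j\in A}\frac{\pi_j}{r_j^3}\g h_j,\qquad
 \nabla^2V_A=\sum_{j\in A}\frac{\pi_j}{r_j^3}\left(3\g u_j\g u_j^T-\g I\right),
\end{equation}
and we set $V=V_{\Q}$. The exponent of $r_j$ does not depend on $d$, and the factor $3$ in the Hessian is the source of the threshold.

\begin{lemma}\label{lem:gain}
For $p\in\{0,1,2\}$, we have $G_p=\sum_j\pi_jg(s_j)$ and, away from the $\g\theta_j$,
\begin{equation}\label{eq:derivatives}
 \nabla G_p=\sum_j\pi_ja(s_j)\g h_j,\qquad
 \nabla^2G_p=\sum_j\pi_ja(s_j)\left(\kappa(s_j)\frac{\g h_j\g h_j^T}{s_j^2}-\g I\right),
\end{equation}
where $g$ and $a>0$ are given by~\eqref{eq:ga} and $3-\epsilon^2/s^2\leq\kappa(s)<3$. There is a constant $c_p>0$ such that, as $\epsilon\to0$ with $\sigma\leq\epsilon$, $G_p/(c_p\epsilon)$ converges to $V$ together with its first two derivatives, uniformly on $\{\min_jr_j\geq\rho\}$ for every $\rho>0$.
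\end{lemma}
\begin{proof}
Let $\nu_0$ be the unit mass at $1$, and let $\nu_p(dt)=pt^{p-1}dt$ on $[0,1]$ for $p\in\{1,2\}$. Then $1-\epsilon^{-p}\ell_{p,\epsilon}(e)=\int\I{|e|\leq\epsilon t}\,\nu_p(dt)$. In mode $j$ the residual is $\mathcal N(0,s_j^2)$, so the formula for $G_p$ holds with
\begin{equation}\label{eq:ga}
 g(s)=\int\left(2\Phi(\epsilon t/s)-1\right)\nu_p(dt),\qquad
 a(s)=-\frac{g'(s)}{s}=\frac{2\epsilon}{s^3}\int t\,\varphi(\epsilon t/s)\,\nu_p(dt).
\end{equation}
The chain rule gives~\eqref{eq:derivatives} with
\[
 \kappa(s)=-\frac{s\,a'(s)}{a(s)}=3-\frac{\epsilon^2}{s^2}\,\frac{\int t^3\varphi(\epsilon t/s)\nu_p(dt)}{\int t\,\varphi(\epsilon t/s)\nu_p(dt)} .
\]
Set $c_p=2\varphi(0)\int t\,\nu_p(dt)$. For $r_j\geq\rho$, the quantities $g(s_j)$, $a(s_j)$ and $\kappa(s_j)/s_j^2$ equal $c_p\epsilon/r_j$, $c_p\epsilon/r_j^3$ and $3/r_j^2$ up to factors $1+O(\epsilon^2/\rho^2)$.
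\end{proof}

We call the system {\em generic} if, for every nonempty $A\subseteq\Q$, the Hessian of $V_A$ is nonsingular at all critical points of $V_A$.

\begin{lemma}\label{lem:generic}
For any mode probabilities, almost every $(\g\theta_1,\dots,\g\theta_n)$ is generic. If the system is generic and $k\leq3$, then $\nabla^2V_A$ has a positive eigenvalue at every critical point of $V_A$.
\end{lemma}
\begin{proof}
Fix $A$, an index $j\in A$ and all parameter vectors but $\g\theta_j$. The Jacobian of $\nabla V_A$ with respect to $\g\theta_j$ is $\pi_jr_j^{-3}(\g I-3\g u_j\g u_j^T)$, which is invertible. By the parametric transversality theorem, $\g 0$ is a regular value of $\g w\mapsto\nabla V_A$ for almost every $\g\theta_j$. Fubini's theorem gives the first claim.

A critical point is a convex combination of the $\g\theta_j$, so all $\g u_j$ lie in $H_0$. Hence $\nabla^2V_A$ maps $H_0$ to itself, and its restriction has trace $(3-k)\sum_{j\in A}\pi_jr_j^{-3}\geq0$. A nonsingular symmetric matrix with nonnegative trace has a positive eigenvalue.
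\end{proof}

\section{Local minima of the expected cost}
\label{sec:landscape}

\subsection{The threshold}

We start with the case $k\leq2$, which requires no condition on the separation of the modes, the noise level or $\epsilon$.

\begin{proposition}\label{prop:plane}
If $k\leq2$, every local minimizer of the expected cost lies within $\sqrt{\epsilon^2+2\sigma^2}$ of some $\g\theta_j$.
\end{proposition}
\begin{proof}
Consider a critical point of $G_p$ with $r_j^2>\epsilon^2+2\sigma^2$ for all $j$. By~\eqref{eq:derivatives}, it lies in $H$, and the trace of $\nabla^2G_p$ on $H_0$ is $\sum_j\pi_ja(s_j)(\kappa(s_j)r_j^2/s_j^2-k)$. This trace is positive, since
\[
 \kappa(s_j)\frac{r_j^2}{s_j^2}\geq\Big(3-\frac{\epsilon^2}{s_j^2}\Big)\Big(1-\frac{\sigma^2}{s_j^2}\Big)\geq3-\frac{\epsilon^2+3\sigma^2}{s_j^2}>2 .
\]
Thus the point is not a local maximizer of $G_p$.
\end{proof}

We say that a system has a {\em trap} if, for all small $\epsilon$ and all $\sigma\leq\epsilon$, the expected cost has a strict local minimizer that converges, as $\epsilon\to0$, to a point different from every $\g\theta_j$. Such a minimizer fits only a fraction $O(\epsilon)$ of the data.

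\begin{theorem}\label{thm:threshold}
Fix $d$, $n$, the mode probabilities and $p\in\{0,1,2\}$.
\begin{enumerate}
\item[(i)] If $d\leq3$ or $n\leq4$, then for every generic system there is an $\epsilon_0>0$ such that, for $\sigma\leq\epsilon\leq\epsilon_0$, every local minimizer of the expected cost is within $\epsilon$ of some $\g\theta_j$, and every $\g\theta_j$ is within $\epsilon$ of a local minimizer.
\item[(ii)] If $d\geq4$ and $n\geq5$, then all systems in a nonempty open subset of $\R^{nd}$ have a trap.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Let $\epsilon\leq r_j\leq\rho\leq\Delta/2$. Then $\epsilon\leq s_j\leq\sqrt2r_j$, and by~\eqref{eq:ga} the $j$th term of $\nabla G_p$ has norm at least $c\pi_j\epsilon/\rho^2$. Since $a(s_l)r_l\leq\epsilon/r_l^2$, the other terms have total norm at most $4\epsilon/\Delta^2$. We can therefore fix $\rho$, independently of $\epsilon$, so that $\g h_j^T\nabla G_p>0$ whenever $\epsilon\leq r_j\leq\rho$. These shells contain no critical point, and the maximum of $G_p$ over the ball $r_j\leq\epsilon$ is attained in its interior.

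Suppose now that, along a sequence $\epsilon\to0$, $G_p$ has local maximizers with $\min_jr_j\geq\rho$. They lie in the convex hull of the $\g\theta_j$, so a subsequence converges. By Lemma~\ref{lem:gain}, the limit is a critical point of $V$ with a negative semidefinite Hessian. This contradicts Lemma~\ref{lem:generic}.

(ii) We first place five modes. The map $\lambda\mapsto\lambda^3/\sqrt{1-\lambda^2}$ is an increasing bijection from $(0,1)$ to $(0,\infty)$. By the intermediate value theorem, there are $t>0$ and $\g\lambda\in(0,1)^5$ with
\[
 \|\g\lambda\|=1,\qquad \lambda_j^3\Big/\sqrt{1-\lambda_j^2}=t\pi_j,\quad j=1,\dots,5 .
\]
Let $\g v_j$ be the projection of the $j$th basis vector of $\R^5$ onto $\g\lambda^\perp$. Identify $\g\lambda^\perp$ with a four-dimensional subspace of $\R^d$, with orthogonal projector $\g\Pi$. Then
\[
 \|\g v_j\|^2=1-\lambda_j^2,\qquad \sum_j\lambda_j\g v_j=\g 0,\qquad \sum_j\g v_j\g v_j^T=\g\Pi .
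\]
Set $\g\theta_j=\lambda_j\g v_j/(1-\lambda_j^2)$. These vectors are nonzero and distinct, because $\g v_j^T\g v_l=-\lambda_j\lambda_l<0$ for $j\neq l$. At $\g w=\g 0$ we have $\pi_j/r_j^3=(1-\lambda_j^2)/t$. Hence, for $A=\{1,\dots,5\}$,
\[
 \nabla V_A(\g 0)=\frac1t\sum_j\lambda_j\g v_j=\g 0,\qquad
 \nabla^2V_A(\g 0)=\frac1t\left(3\g\Pi-4\g I\right)\prec0 .
\]
A nondegenerate local maximum persists under perturbations that are small in $C^2$. It therefore survives when the other $n-5$ modes are placed far away and when all the $\g\theta_j$ are moved slightly. By Lemma~\ref{lem:gain}, it also survives when $V$ is replaced by $G_p/(c_p\epsilon)$.
\end{proof}

\begin{remark}\label{rem:tetra}
Genericity cannot be dropped when $k=3$. For four equally likely modes forming a regular tetrahedron, the center is a critical point of $G_p$. The Hessian there has eigenvalues $a(s)(\kappa(s)r^2/(3s^2)-1)$ on $H_0$ and $-a(s)$ on $H_0^\perp$, which are negative for every $\epsilon$.
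\end{remark}

\subsection{Depth of the traps}

Above the threshold, the barrier around a trap is bounded independently of $d$ and $n$.

\begin{proposition}\label{prop:depth}
If $\g w$ is a critical point of $G_2$, then $G_2(\g w+\g v)\geq G_2(\g w)/\sqrt2$ whenever $\|\g v\|\leq\min_jr_j$. In particular, this holds on the segment from $\g w$ to the nearest mode. No larger constant than $1/\sqrt2$ is valid for all systems and thresholds.
\end{proposition}
\begin{proof}
We may assume that $\min_jr_j>0$. Let $\gamma(t)=g(\sqrt t)$, so that $\gamma'(s^2)=-a(s)/2$. For $p=2$, the function $a(s)=4\epsilon^{-2}\int_0^{\epsilon/s}t^2\varphi(t)dt$ is decreasing, hence $\gamma$ is convex. By~\eqref{eq:ga}, $s\,g(s)$ is nondecreasing, hence $\sqrt2\,\gamma(t)\geq\gamma(t/2)$. The tangent of $\gamma$ at $s_j^2$ and the equation $\sum_j\pi_ja(s_j)\g h_j=\g 0$ then give
\[
 \sqrt2\,G_2(\g w+\g v)\geq\sum_j\pi_j\gamma\Big(\frac{s_j^2-2\g h_j^T\g v+\|\g v\|^2}{2}\Big)
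 \geq G_2(\g w)+\frac14\sum_j\pi_ja(s_j)\left(s_j^2-\|\g v\|^2\right)\geq G_2(\g w).
\]
For sharpness, take $n$ equally likely orthonormal modes and let $\g w$ be their mean, so that $r_j^2=1-1/n$. Let $\|\g v\|=tr_1$ with a fixed $t<1$. Then $\sum_j(\g h_j^T\g v)^2\leq1$ and $\|\g h_j-\g v\|\geq(1-t)r_1$. Thus $V(\g w+\g v)/V(\g w)\to(1+t^2)^{-1/2}$ as $n\to\infty$, uniformly in the direction of $\g v$. Taking $t$ close to $1$, $n$ large and $\epsilon$ small completes the proof.
\end{proof}

\subsection{Other regressor distributions}
\label{sec:universal}

In this subsection only, $\g x$ has a density $f$ in the Schwartz class with $f(\g 0)>0$, for instance a finite mixture of nondegenerate Gaussians. For $\g h\neq\g 0$, let $f_{\g h}$ be the density of $\g h^T\g x$, and set $\psi(\g h)=f_{\g h}(0)$. The function $\psi$ is positive, even and homogeneous of degree $-1$. We call it {\em ellipsoidal} if $\psi(\g h)=(\g h^T\g S\g h)^{-1/2}$ for some $\g S\succ0$, as is the case for a centered Gaussian.

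\begin{theorem}\label{thm:universal}
If $d\geq4$, or if $d=3$ and $\psi$ is not ellipsoidal, then some system with at most $d(d+1)$ modes has a trap for all $p\in\{0,1,2\}$.
\end{theorem}
\begin{proof}
The density $f_{\g h}$ is the inverse Fourier transform of $\tau\mapsto\hat f(\tau\g h)$. Hence $f_{\g h}(t)$ is smooth in $(\g h,t)$, and its derivatives are bounded for $t\in\R$ and $\g h$ in a compact set not containing $\g 0$. With $K(t)=1-\ell_{p,1}(t)$, we have
\[
 \frac{G_p(\g w)}{\epsilon}=\sum_j\pi_j\int K(t)\,\E f_{\g h_j}(\epsilon t-\xi)\,dt\ \longrightarrow\ \Big(\int K\Big)\sum_j\pi_j\psi(\g\theta_j-\g w),
\]
locally in $C^2$ away from the modes. It suffices to give this limit a nondegenerate local maximum.

Suppose that the convex cone generated by the matrices $\nabla^2\psi(\g h)$ contains a negative definite matrix. By Carath\'eodory's theorem, this matrix is $\sum_i\alpha_i\nabla^2\psi(\g v_i)$ with $\alpha_i>0$ and at most $d(d+1)/2$ terms. Place modes at $\pm\g v_i$ with probabilities proportional to $\alpha_i$, merging any that coincide. The limit is then even in $\g w$ and has a negative definite Hessian at $\g 0$, as required.

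Otherwise, the cone can be separated from the open cone of negative definite matrices. This gives a nonzero $\g B\succeq0$ with $\tr(\g B\nabla^2\psi(\g h))\geq0$ for all $\g h\neq\g 0$. If $\g B$ were singular, we could take $\g h$ outside its range. Then $\g v\mapsto\psi(\g h+\g B^{1/2}\g v)$ would be a positive subharmonic function on that range, vanishing at infinity, which the maximum principle forbids. Thus $\g B\succ0$.

Write $\psi(\g B^{1/2}\g v)=F(\g v/\|\g v\|)/\|\g v\|$ with $F>0$. In polar coordinates, subharmonicity of this function reads
\[
 \mathcal LF+(3-d)F\geq0,
\]
where $\mathcal L$ is the Laplacian of the unit sphere. Since $\mathcal LF$ integrates to zero, we must have $d\leq3$. If $d=3$, then $\mathcal LF=0$, so $F$ is constant and $\psi$ is ellipsoidal. Both conclusions contradict the hypothesis.
\end{proof}

\section{Iterative estimation by local search}
\label{sec:iterative}

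Theorem~\ref{thm:threshold} does not settle the behavior of Algorithm~\ref{alg:local}. The updates are not gradient steps, the same data are reused, and the points left after the first stage are no longer Gaussian. We show that the iterates nevertheless follow a flow driven by the potential of the remaining modes, as long as they stay off $H$. A separate argument takes over near a mode.

\begin{assumption}\label{ass:regime}
We have $\sigma\leq\epsilon^2$ and $N\geq\epsilon^{-9}(d+\log(1/\delta))$ for some $\delta\in(0,1)$.
\end{assumption}

The bound on $\sigma$ ensures that an accurate model deletes nearly all the points of its mode. Assumption~\ref{ass:regime} is in force throughout this section. Constants may depend on $n$, on the $\pi_j$ and on the distances between the $\g\theta_j$ and $\g w^0$, but not on $d$, $\epsilon$ or $\sigma$. A quantity is {\em negligible} if it is smaller than every power of $\epsilon$ as $\epsilon\to0$.

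\subsection{Estimates on the remaining data}

A stage is {\em admissible}, with a nonempty set $A$ of remaining modes, if the earlier outputs are vectors $\hat{\g\theta}_l$, $l\in\Q\setminus A$, with $\|\hat{\g\theta}_l-\g\theta_l\|\leq\epsilon^2$. The first stage is admissible with $A=\Q$. Define
\[
 e=y-\g w^T\g x,\qquad\chi=\I{|e|\leq\epsilon},\qquad e_l=y-\hat{\g\theta}_l^T\g x,\qquad R=\prod_{l\notin A}\I{|e_l|>\epsilon},
\]
and, treating the $\hat{\g\theta}_l$ as fixed,
\[
 \g M(\g w)=\E[\g x\g x^T\chi R],\qquad\g b(\g w)=\E[\g x\,e\,\chi R],\qquad G(\g w)=\E[(1-e^2/\epsilon^2)\chi R].
\]
Let $\widehat{\g M}$, $\widehat{\g b}$ and $\widehat G$ be the corresponding averages over the $N$ data. The iterates of the stage, extended by a constant after it stops, satisfy
\begin{equation}\label{eq:update}
 \widehat{\g M}(\g w^t)\,(\g w^{t+1}-\g w^t)=\widehat{\g b}(\g w^t).
\end{equation}
The values $\widehat G(\g w^t)$ are nondecreasing, and the output is a zero of $\widehat{\g b}$.

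\begin{lemma}\label{lem:uniform}
For $\epsilon$ below a constant depending only on $n$, with probability at least $1-\delta$,
\begin{equation}\label{eq:uniform}
 \max\left\{\|\widehat{\g M}-\g M\|,\ \|\widehat{\g b}-\g b\|,\ |\widehat G-G|\right\}\leq\epsilon^4
\end{equation}
simultaneously for all $\g w$, all $A$ and all values of the $\hat{\g\theta}_l$.
\end{lemma}
\begin{proof}
We use two standard facts \cite{Vershynin18}, each valid with probability at least $1-\delta/2$. First, over a class of sets of VC-dimension $D\geq1$, frequencies and probabilities differ by at most $C\sqrt{(D+\log(1/\delta))/N}$. Second, $\|N^{-1}\sum_i\g x_i\g x_i^T-\g I\|\leq C\sqrt{(d+\log(1/\delta))/N}$. We apply the first fact to Boolean combinations of $2n+4$ half-spaces of $\R^{d+1}$, for which $D\leq Cd$. Both deviations are then $O(\epsilon^{9/2})$.

Let $\g v$ be a unit vector, and clip $\g v^T\g x$ to $[-L,L]$ with $L=\epsilon^{-1/8}$ in the integrands of $\g v^T\g M\g v$ and $\g v^T\g b$. The clipped integrands, and the integrand of $G$, are signed mixtures of indicators of the above sets with total weight $O(L^2)$. Their averages thus deviate by $O(\epsilon^{17/4})$.

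The error due to clipping is at most $(\g v^T\g x)^2-\min\{(\g v^T\g x)^2,L^2\}$. Its expectation is negligible. Applying the second fact to its first term and the first fact to its second term shows that its empirical mean is $O(\epsilon^{17/4})$, uniformly in $\g v$.
\end{proof}

From now on we work on the event~\eqref{eq:uniform}, and all arguments about the iterates are deterministic. Let
\begin{equation}
 \g W_A(\g w)=\sum_{j\in A}\frac{\pi_j}{r_j}\left(\g I-\g u_j\g u_j^T\right).
\end{equation}

\begin{lemma}\label{lem:drift}
Fix $z_0>0$. In an admissible stage, uniformly over the $\g w$ at distance at least $z_0$ from $H$ with $\max_jr_j\leq1/z_0$, we have, as $\epsilon\to0$,
\[
 \widehat{\g M}=c_0\epsilon\,(\g W_A+o(1)),\qquad
 \widehat{\g b}=\frac{c_0\epsilon^3}{3}(\nabla V_A+o(1)),\qquad
 \widehat G=c_2\epsilon\,(V_A+o(1)),
\]
with $c_0$ and $c_2$ as in Lemma~\ref{lem:gain}. For $A=\Q$, it is enough that $z_0\leq r_j\leq1/z_0$ for all $j$.
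\end{lemma}
\begin{proof}
By~\eqref{eq:uniform}, we can deal with $\g M$, $\g b$ and $G$. In a mode $l\notin A$, the residual $e_l$ has variance at most $2\epsilon^4$, so this mode contributes negligibly.

Condition on a mode $j\in A$ and first replace $R$ by $1$. The vector $\g x-e\,\g h_j/s_j^2$ is independent of $e$ and has covariance $\g I-\g h_j\g h_j^T/s_j^2$. Therefore
\begin{equation}\label{eq:undeleted}
 \E[\g x\,e\,\chi]=Q(s_j)\g h_j,\qquad
 \E[\g x\g x^T\chi]=P(s_j)\Big(\g I-\frac{\g h_j\g h_j^T}{s_j^2}\Big)+Q(s_j)\frac{\g h_j\g h_j^T}{s_j^2},
\end{equation}
where $P(s)$ and $Q(s)$ are the integrals of $\varphi(t)$ and $t^2\varphi(t)$ over $|t|\leq\epsilon/s$. Since $P(s_j)\sim c_0\epsilon/r_j$ and $Q(s_j)\sim c_0\epsilon^3/(3r_j^3)$, these formulas and Lemma~\ref{lem:gain} give the stated main terms. This settles the case $A=\Q$.

It remains to bound the effect of the deletions on mode $j$. Let $\bar{\g x}$ be the projection of $\g x$ onto $H_0$, and let $z\geq z_0$ be the distance from $\g w$ to $H$. Then $e=\mu+z\zeta+\xi$, where $\mu=\g h_j^T\bar{\g x}$ and $\zeta$ is a standard Gaussian independent of $\bar{\g x}$. Given $\bar{\g x}$, the residual $e$ has the density $\omega$ of $\mathcal N(\mu,z^2+\sigma^2)$. Both $\omega(t)$ and $(t-\mu)\omega(t)$ are bounded and Lipschitz in $t$, uniformly in $\mu$. A Lipschitz function multiplied by $t$ has an integral $O(\epsilon^3)$ over $[-\epsilon,\epsilon]$, and $\E[\zeta\mid e,\bar{\g x}]=z(e-\mu)/(z^2+\sigma^2)$. The remaining coordinates of $\g x$ are centered and independent of $(e,\bar{\g x})$. Hence, for every unit vector $\g v$,
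\begin{equation}\label{eq:conditional}
 \E[\chi\mid\bar{\g x}]\leq C\epsilon,\qquad
 \left|\E[\g v^T\g x\,e\,\chi\mid\bar{\g x}]\right|\leq C\epsilon^3\left(1+|\g v^T\bar{\g x}|\right).
\end{equation}

Define $\bar R$ like $R$, with $\bar e_l=(\g\theta_j-\g\theta_l)^T\g x$ in place of $e_l$. This is a function of $\bar{\g x}$, and $\P(\bar R=0)\leq C\epsilon$. The differences $e_l-\bar e_l$ have variance at most $2\epsilon^4$, so they are all bounded by $\epsilon^{3/2}$ outside a negligible event. In that case, $R\neq\bar R$ forces some $|\bar e_l|$ to be within $\epsilon^{3/2}$ of $\epsilon$. The latter event is determined by $\bar{\g x}$ and has probability $O(\epsilon^{3/2})$. By~\eqref{eq:conditional},
\[
 \P(\chi=1,\ R\neq\bar R)=O(\epsilon^{5/2}),\qquad\P(\chi=1,\ R=0)=O(\epsilon^2).
\]

H\"older's inequality gives $\E[|\g v^T\g x|^i\I{B}]\leq C\,\P(B)^{9/10}$ for $i\leq2$. The deletions thus change $G$ and $\g M$ by $O(\epsilon^{9/5})$. In $\g b$, replacing $R$ by $\bar R$ costs $O(\epsilon\cdot\epsilon^{9/4})$. Replacing $\bar R$ by $1$ then costs $O(\epsilon^3\cdot\epsilon^{1/2})$, by~\eqref{eq:conditional} and the Cauchy--Schwarz inequality. All these errors are of smaller order than the main terms.
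\end{proof}

Wherever Lemma~\ref{lem:drift} applies and $\g W_A$ is uniformly positive definite, the update~\eqref{eq:update} becomes
\begin{equation}\label{eq:euler}
 \g w^{t+1}=\g w^t+\frac{\epsilon^2}{3}\left(\g f_A(\g w^t)+o(1)\right),\qquad\g f_A=\g W_A^{-1}\nabla V_A .
\end{equation}
This is a perturbed Euler scheme. Consider a solution of $\dot{\g w}=\g f_A(\g w)$ on a bounded time interval, and suppose that~\eqref{eq:euler} holds in a tube around it. By the discrete Gr\"onwall inequality, iterates with the same initial point follow it with an error $o(1)$. The Lipschitz constant of $\g f_A$ in the tube is controlled by bounds on the $r_j$ and on $\|\g W_A^{-1}\|$, so it does not depend on $d$.

The next lemma deals with the end of a stage, where Lemma~\ref{lem:drift} no longer applies.

\begin{lemma}\label{lem:capture}
Assume that no three of the $\g\theta_j$ are collinear. There is a constant $\Lambda$ such that, for small $\epsilon$ and in any admissible stage, every $\g w$ with $\widehat G(\g w)\geq\Lambda\epsilon$ and $\widehat{\g b}(\g w)=\g 0$ is within $\epsilon^2$ of some $\g\theta_j$ with $j\in A$.
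\end{lemma}
\begin{proof}
Let $\rho\leq\min\{1,\Delta/2\}$ be a small constant, to be fixed below, and set $\Lambda=2/\rho$. Up to a negligible term, $G(\g w)\leq\epsilon/\min_{j\in A}r_j$. Hence~\eqref{eq:uniform} gives $r:=r_j\leq\rho$ for some $j\in A$. Suppose that $r>\epsilon^2$, and let $m=\min\{\epsilon,r\}$. Then $\sigma\leq m$ and $s_j\leq\sqrt2r$. We bound $\g u_j^T\g b(\g w)$ from below, with constants that do not depend on $\rho$.

By~\eqref{eq:undeleted}, mode $j$ without deletions contributes $\pi_jrQ(s_j)\geq c\,m^3/r^2$.

For its deleted points, note that in mode $j$ each $e_l$ has a standard deviation of at least $\Delta/2\geq\epsilon$. Conditioning on $e_l$ shows that $\E[Y^2\I{|e_l|\leq\epsilon}]\leq C\epsilon\,\E Y^2$ for every centered $Y$ that is jointly Gaussian with $e_l$. Since $\g u_j^T\g x=(e-\xi)/r$, the deleted part is at most
\[
 \frac1r\sum_{l\notin A}\E\left[(2e^2\chi+\xi^2)\I{|e_l|\leq\epsilon}\right]\leq\frac{C\epsilon}{r}\left(\min\{\epsilon^2,s_j^2\}+\sigma^2\right)\leq\frac{C\epsilon m^2}{r}.
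\]

A mode $i\in A\setminus\{j\}$ without deletions contributes $O(\epsilon^3)$, again by~\eqref{eq:undeleted}. In this mode, for small $\rho$ and $\epsilon$, the covariance of $(e,e_l)$ is close to the Gram matrix of $\g\theta_i-\g\theta_j$ and $\g\theta_i-\g\theta_l$, which is nonsingular. So the event $\{|e|\leq\epsilon,\ |e_l|\leq\epsilon\}$ has probability $O(\epsilon^2)$, and on it the conditional expectation of $|\g u_j^T\g x|$ given $(e,e_l)$ is bounded. The deleted part of mode $i$ is therefore also $O(\epsilon^3)$. Modes outside $A$ contribute negligibly.

Finally, $\epsilon r/m=\max\{\epsilon,r\}$ and $\epsilon^3r^2/m^3\leq\max\{\epsilon,r^2\}$. For $\epsilon\leq\rho$ and $\rho$ small enough, we obtain
\[
 \g u_j^T\g b(\g w)\geq\frac{c\,m^3}{r^2}-\frac{C\epsilon m^2}{r}-C\epsilon^3\geq(c-2C\rho)\frac{m^3}{r^2}\geq\frac c2\,\epsilon^3 .
\]
For small $\epsilon$, this contradicts $\|\g b(\g w)\|=\|\g b(\g w)-\widehat{\g b}(\g w)\|\leq\epsilon^4$.
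\end{proof}

As a first consequence, the procedure with global optimization works on both sides of the threshold.

\begin{proposition}\label{prop:global}
Assume that no three of the $\g\theta_j$ are collinear, and let each stage output a global minimizer of the $\ell_{2,\epsilon}$ cost on the remaining data. For small $\epsilon$, with probability at least $1-\delta$, the first $n$ outputs are within $\epsilon^2$ of $\g\theta_1,\dots,\g\theta_n$, in some order.
\end{proposition}
\begin{proof}
In an admissible stage, a global minimizer is a zero of $\widehat{\g b}$, since an update would otherwise decrease the cost. For $j\in A$, its gain is at least $\widehat G(\g\theta_j)\geq\pi_j-C\epsilon\geq\Lambda\epsilon$. Lemma~\ref{lem:capture} and induction on the stages give the result.
\end{proof}

\subsection{Convergence}

We now show that, below the threshold, the flow carries almost every initial point toward a mode without meeting $H$.

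\begin{lemma}\label{lem:flow}
Let the system be generic, with $k\leq3$ and $k<d$, and let $|A|\geq2$. For almost every $\g w^0$ and every level $v$, the solution of $\dot{\g w}=\g f_A(\g w)$ started at $\g w^0$ reaches $\{V_A>v\}$ in finite time along an arc that avoids $H$. The matrix $\g W_A$ is positive definite on this arc.
\end{lemma}
\begin{proof}
The matrix $\g W_A\succeq0$ is singular only if all $\g u_j$, $j\in A$, are parallel to one unit vector $\g u$. Since $|A|\geq2$, this implies $\g w\in H$. At such a point, $\g W_A=V_A(\g I-\g u\g u^T)$, $\adj\g W_A=V_A^{d-1}\g u\g u^T$, and $\nabla V_A$ is parallel to $\g u$. Consider the field
\[
 \tilde{\g f}=(\adj\g W_A)\nabla V_A ,
\]
which is smooth away from the $\g\theta_j$, $j\in A$, and is a positive multiple of $\g f_A$ off $H$. It has three properties.

First, $\nabla V_A^T\tilde{\g f}>0$ wherever $\nabla V_A\neq\g 0$, including at the singular points just described.

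Second, $\tilde{\g f}$ is tangent to $H$. Indeed, for $\g w\in H$ we have $\nabla V_A\in H_0$ and $\g W_AH_0\subseteq H_0$, and $\adj\g W_A$ is a polynomial in $\g W_A$. By uniqueness of solutions, a trajectory started off $H$ never meets $H$.

Third, at a critical point of $V_A$, the Jacobian $(\adj\g W_A)\nabla^2V_A$ of $\tilde{\g f}$ has a positive eigenvalue. If $\g W_A\succ0$, this follows from Lemma~\ref{lem:generic} and Sylvester's law of inertia. Otherwise, $\g u$ is an eigenvector with eigenvalue $2V_A^{d-1}\sum_{j\in A}\pi_jr_j^{-3}$.

Suppose that $V_A$ stays bounded along a forward trajectory of $\tilde{\g f}$. Since $V_A$ is nondecreasing along it and vanishes at infinity, the trajectory remains in a compact subset of the domain and exists for all time. By LaSalle's principle, its limit set is a connected set of critical points. These are isolated, so the trajectory converges to one of them.

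We now use the center-stable manifold theorem \cite[Theorem~III.7]{Shub87}: if the Jacobian at an equilibrium has a positive eigenvalue, the points whose forward trajectories stay in a small neighborhood of it lie on a $C^1$ submanifold of positive codimension. The points attracted to critical points are thus covered by countably many backward images of such submanifolds, and they form a null set. The set $H$ is also null, because $k<d$. From any other initial point, $V_A$ is unbounded along the trajectory. A compact arc reaching $\{V_A>v\}$ is, after a change of time, a solution for $\g f_A$.
\end{proof}

\begin{theorem}\label{thm:success}
Consider a generic system with no three collinear modes, $k\leq3$ and $k<d$. For almost every $\g w^0$, there is an $\epsilon_0>0$ with the following property. If $\epsilon\leq\epsilon_0$ and Assumptions~\ref{ass:model}--\ref{ass:regime} hold, then, with probability at least $1-\delta$, the first $n$ outputs of Algorithm~\ref{alg:local} are within $\epsilon^2$ of $\g\theta_1,\dots,\g\theta_n$, in some order. The value $\epsilon_0$ depends only on the $\pi_j$ and on the distances between $\g w^0,\g\theta_1,\dots,\g\theta_n$.
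\end{theorem}
\begin{proof}
Take $\g w^0$ outside $H$ and outside the null sets of Lemma~\ref{lem:flow} for all $A$. It suffices to show that every admissible stage has an iterate with $\widehat G\geq\Lambda\epsilon$. By monotonicity and Lemma~\ref{lem:capture}, the output is then within $\epsilon^2$ of a remaining mode, and induction on the stages applies.

If $|A|\geq2$, Lemma~\ref{lem:flow} provides an arc from $\g w^0$ to a point where $c_2V_A>\Lambda+1$. The arc lies at a positive distance from $H$, so~\eqref{eq:euler} holds in a tube around it. For small $\epsilon$ the iterates follow it to its end, where Lemma~\ref{lem:drift} gives $\widehat G\geq\Lambda\epsilon$. The arc stays in the affine hull of $\g w^0$ and the $\g\theta_j$, and it is determined up to an isometry by the $\pi_j$ and the distances between these points. This gives the stated dependence of $\epsilon_0$.

If $A=\{j\}$, the matrix $\g W_A$ is singular, and we show instead that one update is enough. All quantities are evaluated at $\g w^0$. By the proof of Lemma~\ref{lem:drift}, the event $\{\chi R=1\}$ has probability at least $c\epsilon$. A standard Gaussian $Z$ satisfies $\E[Z^2\I{B}]\geq\P(B)^3/8$ for every event $B$, so $\g M\succeq c\epsilon^3\g I$.

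Let $\g v=\g w^1-\g\theta_j$ and $\beta^2=\g v^T\g M\g v$, so that $\|\g v\|\leq C\epsilon^{-3/2}\beta$. The vector $\g b-\g M\g h_j=\E[\g x(y-\g\theta_j^T\g x)\chi R]$ differs negligibly from $\E[\g x\,\xi\,\chi R\,\I{q=j}]$. By the Cauchy--Schwarz inequality, the inner product of the latter with $\g v$ is at most $\sigma\beta$. Since~\eqref{eq:update} reads $\widehat{\g M}\g v=\widehat{\g b}-\widehat{\g M}\g h_j$, the bound~\eqref{eq:uniform} yields
\[
 (1-C\epsilon)\beta^2\leq\g v^T\widehat{\g M}\g v\leq\sigma\beta+C\epsilon^4\|\g v\|\leq C\epsilon^2\beta .
\]
Thus $\|\g v\|\leq C\sqrt\epsilon$. Only a fraction $O(\epsilon)$ of mode $j$ has been deleted, so~\eqref{eq:ga} gives $\widehat G(\g w^1)\geq c\sqrt\epsilon-C\epsilon\geq\Lambda\epsilon$.
\end{proof}

\begin{remark}\label{rem:dummy}
Theorem~\ref{thm:success} covers almost every system with $d\geq2$ and $\min\{d,n-1\}\leq3$. If $d\geq n$, the condition $k<d$ is automatic. Otherwise, it suffices to append to $\g x$ one independent standard Gaussian entry, whose coefficient is zero in all modes. This preserves genericity, because it adds only the eigenvalue $-\sum_{j\in A}\pi_jr_j^{-3}$ to the Hessian at each critical point.
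\end{remark}

\begin{remark}
Algorithm~\ref{alg:local} is not given $n$. In Theorem~\ref{thm:success}, a point can survive $n$ stages only if $\epsilon^2\|\g x_i\|+|\xi_i|>\epsilon$. For fixed $d$ and $N$ polynomial in $1/\epsilon$, the probability that such a point exists is negligible. The algorithm then stops with exactly $n$ models.
\end{remark}

\subsection{Failure with five modes}

Above the threshold, traps attract nearly all random initializations in high dimension.

\begin{theorem}\label{thm:failure}
Let $n\geq5$, $d>n$ and $\pi_j=1/n$. Draw the $\g\theta_j$ and $T\geq1$ initial points independently from $\mathcal N(\g 0,\g I/d)$. There are $\epsilon_0,c,C>0$, depending only on $n$, with the following property. If $\epsilon\leq\epsilon_0$ and Assumptions~\ref{ass:model}--\ref{ass:regime} hold, then, with probability at least $1-\delta-CT\exp(-cd)$, the first output of Algorithm~\ref{alg:local} is at distance more than $1/2$ from every $\g\theta_j$, for each of the $T$ initial points.
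\end{theorem}
\begin{proof}
First let $\g w^0,\g\theta_1,\dots,\g\theta_n$ be orthonormal, and denote the resulting field $\g f_{\Q}$ by $\g f^*$. Let $\bar{\g\theta}$ be the mean of the modes, $\g\Pi$ the orthogonal projector onto $H_0$, and $\rho^2=1-1/n$. The unit vector $\g v$ along $\g w^0-\bar{\g\theta}$ is orthogonal to $H_0$. At $\g w=\bar{\g\theta}+z\g v$, all the $r_j$ equal $r=\sqrt{\rho^2+z^2}$, and
\[
 \nabla V=-\frac{z}{r^3}\g v,\qquad
 \g W_{\Q}=\frac1r\Big(\g I-\frac{\g\Pi/n+z^2\g v\g v^T}{r^2}\Big)\succ0,\qquad
 \g f^*(\g w)=-\frac{\g w-\bar{\g\theta}}{\rho^2}.
\]
The trajectory from $\g w^0$ therefore converges to $\bar{\g\theta}$ along a segment. At $\bar{\g\theta}$ we have $\nabla^2V=\rho^{-3}(3\g\Pi/(n-1)-\g I)$, and the Jacobian of $\g f^*$ is the symmetric matrix
\[
 -\frac1{\rho^2}\Big(\frac{n-4}{n-2}\,\g\Pi+\g I-\g\Pi\Big)\preceq-\frac13\g I .
\]
Hence there is an $\eta\in(0,1/4)$, depending only on $n$, such that
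\begin{equation}\label{eq:inward}
 (\g w-\bar{\g\theta})^T\g f^*(\g w)\leq-\tfrac14\|\g w-\bar{\g\theta}\|^2\qquad\mbox{for }\|\g w-\bar{\g\theta}\|\leq\eta .
\end{equation}

Now let each of the $n+1$ vectors be within $\gamma\leq1/10$ of its counterpart in an orthonormal family, and keep $\g f^*$ and $\bar{\g\theta}$ for that family. In a tube around the segment and in the ball of~\eqref{eq:inward}, the recursion~\eqref{eq:euler} holds with $\g f^*$ in place of $\g f_{\Q}$ and with an error $O(\gamma)+o(1)$. If $\gamma$ and $\epsilon$ are below constants depending on $n$, the iterates thus come within $\eta/2$ of $\bar{\g\theta}$. Their steps have length $O(\epsilon^2)$, and by~\eqref{eq:inward} their distance to $\bar{\g\theta}$ decreases whenever it lies in $[\eta/2,\eta]$. So they never leave the ball of radius $\eta$, and the output is at distance at least $\rho-\eta-\gamma>1/2$ from every mode.

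By Bernstein's inequality, the Gram matrix of $n+1$ independent $\mathcal N(\g 0,\g I/d)$ vectors is within any fixed distance of the identity with probability at least $1-C\exp(-cd)$. Gram--Schmidt orthonormalization then provides the required family. The event~\eqref{eq:uniform} does not depend on the initial point, so a union bound over the $T$ initial points completes the proof.
\end{proof}

In the same random setting with $n\leq4$, Theorem~\ref{thm:success} applies almost surely. Thus, for any fixed $d>n$ and as $\epsilon$ and $\delta$ tend to zero, the probability that the first $n$ outputs recover the modes tends to one if $n\leq4$, and its upper limit is at most $C\exp(-cd)$ if $n\geq5$.

\section{Conclusions}
\label{sec:conclusion}

For Gaussian regressors and a small error threshold, bounded-error estimation generically has no spurious local minima when the parameter vectors span an affine space of dimension at most three. With small noise and a redundant direction, one local search per mode then recovers the system, and the role left to branch-and-bound is to certify the result. From dimension four and five modes on, traps are stable under perturbations of the system, and in high dimension they defeat random restarts.

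Several issues are not resolved here. The value $\epsilon_0$ is not explicit, and Remark~\ref{rem:tetra} shows that in Theorem~\ref{thm:threshold} it cannot be uniform over generic systems. We made no attempt to optimize the exponents in Assumption~\ref{ass:regime}. The redundant regressor of Remark~\ref{rem:dummy} keeps the iterates away from the region where deletions can distort the drift, and we have not determined whether it is necessary. Finally, the regressors of switched autoregressive systems are dependent, and their distribution is non-Gaussian and depends on the modes, so these systems require a separate analysis.

\end{document}
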